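# A Short Convergence Proof for the General Extragradient Implicit Method of Ceng and Yuan

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a uniformly convex and $q$-uniformly smooth Banach space, $1<q\le2$. Ceng and Yuan proposed an implicit method for finding a common solution of a system of variational inequalities, a variational inclusion, and countably many fixed point problems. The data are inverse-strongly accretive operators, an $m$-accretive operator, and nonexpansive mappings. They proved norm convergence when a common solution exists and the step sizes and weights satisfy suitable control conditions. This article gives a short, self-contained proof of their full theorem. It rests on one distance estimate and on the case of asymptotic equality in that estimate. Their assumptions that the weights vary slowly and that the step sizes converge are not needed.

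**Keywords:** extragradient implicit method; variational inclusion; $W$-mapping; uniform convexity; strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $X$ with normalized duality mapping $J$. Given $A_1,A_2:C\to X$ and $\mu_1,\mu_2>0$, consider the problem of finding $x^*,y^*\in C$ such that

$$\begin{cases}\langle \mu_1A_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \mu_2A_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}$$

This system originates in [1]. When there is a sunny nonexpansive retraction $\Pi_C$ of $X$ onto $C$, it is treated as the fixed point problem for

$$G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2).$$

In 2020, Ceng and Yuan [2] looked for a fixed point of $G$ that also solves $0\in(A+B)x$ and is fixed by nonexpansive mappings $S_0,S_1,\dots$. With a contraction $f$ and the mappings $W_n$ recalled in Section 2, their method is

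$$\begin{cases}y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\big(t_nx_n+(1-t_n)J^B_{\lambda_n}(I-\lambda_nA)Gy_n\big),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)W_ny_n,\qquad n\ge0.\end{cases}\tag{2}$$

Their convergence proof, in uniformly convex and $q$-uniformly smooth spaces, has six steps. It obtains $\|x_{n+1}-x_n\|\to0$ from the resolvent identity and Suzuki's lemma [3]. It then controls the residuals by two rounds of estimates, one in $q$th powers and one in squares with four gauge functions. It also relies on the limit $W$-mapping [4], a lemma on recursive inequalities, and the convergence of the viscosity path, due to Reich [5] and Xu [6]. We know of no other published proof of their theorem. A related method appears in [7]. The recent preprint [8] also concerns viscosity methods with $W$-mappings; the part of it that we have seen uses Hilbert space identities and metric projections.

The shortest general approach to such theorems that we know is that of Aoyama and Toyoda [9]. In 2018, they studied

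$$x_{n+1}=\alpha_nu+(1-\alpha_n)Q_nx_n$$

for a strongly nonexpansive sequence $\{Q_n\}$. Their guiding idea, which goes back to Bruck and Reich [10], is that a step which hardly reduces the distance to a solution must start at an approximate fixed point. They quote Reich's theorem and apply this idea twice, first with a form of Maingé's lemma [11] and then with a recursive inequality. A further comparison argument replaces $u$ by a contraction. Their theorem does not apply directly to (2), where the viscosity term enters an implicit equation whose solution then passes through $W_n$.

The purpose of this article is to prove the theorem of [2] by a single application of the same idea. One inequality between distances handles the implicit equation, the contraction, and boundedness. One consequence of uniform convexity handles all the operators, because the forward–backward step can be compared with a convex combination of three points. We need no asymptotic regularity step, gauge function, limit $W$-mapping, theory of strongly nonexpansive sequences, or Maingé-type lemma. The required case of Reich's theorem is proved in full. Apart from the inequalities that express the convexity and smoothness of $X$, the proof quotes only the contraction principle and the uniform continuity of $J$ on bounded sets.

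## 2. Preliminaries

Throughout, $X$ is a real uniformly convex and $q$-uniformly smooth Banach space, $1<q\le2$, and $C\subset X$ is nonempty, closed and convex. We write $a_n\approx b_n$ if $\|a_n-b_n\|\to0$. In sequential form, uniform convexity says that, for $r\ge0$,

$$\limsup\|a_n\|\le r,\quad\limsup\|b_n\|\le r,\quad\liminf\|a_n+b_n\|\ge2r\quad\Longrightarrow\quad a_n\approx b_n.\tag{3}$$

The mapping $J$, determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is single-valued and uniformly continuous on bounded sets. Put $J_q(x)=\|x\|^{q-2}J(x)$, with $J_q(0)=0$. The smoothness constant $\kappa_q$ is, by definition, the constant in the following characterization of $q$-uniform smoothness [12]:

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+\kappa_q\|y\|^q\qquad\forall x,y\in X.\tag{4}$$

An operator $A:C\to X$ is *$\nu$-inverse-strongly accretive* (of order $q$), where $\nu>0$, if $\langle Ax-Ay,J_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q$ for all $x,y\in C$. Then (4) gives

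$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\nu-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q.$$

Thus $I-\lambda A$ is nonexpansive for $0<\lambda\le\lambda_*:=(q\nu/\kappa_q)^{1/(q-1)}$.

An operator $B:C\to2^X$ is *$m$-accretive* if $(I+\lambda B)C=X$ for all $\lambda>0$ and $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. Pairing with $J(x-y)$ shows that

$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad(u\in Bx,\ v\in By,\ \lambda>0).\tag{5}$$

Hence $J^B_\lambda=(I+\lambda B)^{-1}:X\to C$ is single-valued and nonexpansive. For $0<\lambda\le\lambda_*$, the mapping $T_\lambda=J^B_\lambda(I-\lambda A)$ is therefore a nonexpansive self-mapping of $C$. By its definition, $\operatorname{Fix}(T_\lambda)=(A+B)^{-1}0$.

Given nonexpansive mappings $S_k:C\to C$ and numbers $\zeta_k\in(0,1)$, $k\ge0$, set

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(0\le k\le n),\qquad W_n=U_{n,0}.\tag{6}$$

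These mappings are nonexpansive and fix every common fixed point of the $S_k$.

For a given $p\in X$ and $r\ge0$, call a sequence $\{a_n\}$ *inner* if $\limsup\|a_n-p\|\le r$, and *extremal* if $\|a_n-p\|\to r$. Both properties are preserved by $\approx$, and convex combinations of inner sequences are inner. Part (ii) below is a three-term form of a familiar fact; compare [13].

**Lemma 1.** *Let $\{a_n\},\{b_n\},\{c_n\}$ be inner.*

*(i) If the mappings $Q_n$ are nonexpansive and fix $p$, then $\{Q_na_n\}$ is inner. If it is extremal, so is $\{a_n\}$.*

*(ii) Suppose that a sequence of convex combinations of $a_n,b_n,c_n$ is extremal, and that the weights of $a_n$ and $b_n$ are eventually at least some $\varepsilon>0$. Then $a_n\approx b_n$.*

**Proof.** Part (i) follows from $\|Q_na_n-p\|\le\|a_n-p\|$. For (ii), translate so that $p=0$. The combination is $\varepsilon(a_n+b_n)$ plus a remainder whose norm has upper limit at most $(1-2\varepsilon)r$. Hence $\liminf\|a_n+b_n\|\ge2r$, and (3) applies. □

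The next construction is due to Bruck [14].

**Lemma 2.** *Let $R_1,R_2,\dots:C\to C$ be nonexpansive with a common fixed point $p$. Then $V=\sum_{k\ge1}2^{-k}R_k$ is a nonexpansive self-mapping of $C$, and $\operatorname{Fix}(V)=\bigcap_k\operatorname{Fix}(R_k)$. If $\{a_n\}\subset C$ is bounded and $R_ka_n\approx a_n$ for every $k$, then $Va_n\approx a_n$.*

**Proof.** Since $\|R_kx-p\|\le\|x-p\|$, the series converges uniformly on bounded sets. This gives every assertion except the inclusion $\operatorname{Fix}(V)\subset\bigcap_k\operatorname{Fix}(R_k)$. Let $Vx=x\ne p$. Then

$$\|x-p\|^2=\sum_k2^{-k}\langle R_kx-p,J(x-p)\rangle.$$

No pairing exceeds $\|x-p\|^2$, so all are equal to it. Thus $\|(R_kx-p)+(x-p)\|\ge2\|x-p\|$, and (3) gives $R_kx=x$. □

The last lemma supplies the limit of the iteration. It is usually deduced from the theorems in [5,6]; see [9, Lemmas 2.2 and 2.3]. Our proof adapts the asymptotic center argument of Morales [15], as presented in [16].

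**Lemma 3.** *Let $V:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction with constant $\delta\in(0,1)$. There is $p\in\operatorname{Fix}(V)$ such that*

$$\limsup_{n\to\infty}\langle f(p)-p,J(w_n-p)\rangle\le0\tag{7}$$

*for every bounded sequence $\{w_n\}\subset C$ with $Vw_n\approx w_n$.*

**Proof.** For $m\ge1$, let $\xi_m$ be the fixed point of the contraction $(f+mV)/(m+1)$, so that $f(\xi_m)-\xi_m=m(\xi_m-V\xi_m)$. For $w\in C$, the decomposition $\xi_m-V\xi_m=(\xi_m-w)+(w-Vw)+(Vw-V\xi_m)$ gives

$$\langle f(\xi_m)-\xi_m,J(w-\xi_m)\rangle\le m\|w-Vw\|\,\|w-\xi_m\|.\tag{8}$$

Taking $w=u\in\operatorname{Fix}(V)$ and using the contraction property of $f$, we get

$$(1-\delta)\|\xi_m-u\|^2\le\langle f(u)-u,J(\xi_m-u)\rangle.\tag{9}$$

So $\{\xi_m\}$ is bounded, and $\xi_m-V\xi_m=(f(\xi_m)-\xi_m)/m\to0$.

Put $\varphi(x)=\limsup_m\|\xi_m-x\|$ and $\rho=\inf_C\varphi$. Given two minimizing sequences $\{a_k\},\{b_k\}\subset C$, choose $m_k$ with

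$$\|\xi_{m_k}-a_k\|\le\varphi(a_k)+\tfrac1k,\qquad\|\xi_{m_k}-b_k\|\le\varphi(b_k)+\tfrac1k,\qquad\big\|\xi_{m_k}-\tfrac{a_k+b_k}2\big\|\ge\rho-\tfrac1k.$$

By (3), $a_k\approx b_k$. Hence minimizing sequences are Cauchy, and the continuous function $\varphi$ has a unique minimizer $p\in C$. Since $V\xi_m\approx\xi_m$, we have $\varphi(Vp)\le\varphi(p)$, and so $Vp=p$.

Let $h=f(p)-p$ and $0<t<1/q$. Then $p+th\in C$. By (4) and by (9) with $u=p$,

$$\rho^q\le\varphi(p+th)^q\le\big(1-qt(1-\delta)\big)\rho^q+\kappa_qt^q\|h\|^q.$$

Thus $q(1-\delta)\rho^q\le\kappa_qt^{q-1}\|h\|^q$. Letting $t\to0$ gives $\rho=0$, that is, $\xi_m\to p$.

Finally, (8) gives $\limsup_n\langle f(\xi_m)-\xi_m,J(w_n-\xi_m)\rangle\le0$ for each $m$. As $m\to\infty$, this pairing tends to the one in (7) uniformly in $n$, because $J$ is uniformly continuous on bounded sets. This proves (7). □

## 3. Convergence Results

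**Theorem 1.** *Let $X$ be uniformly convex and $q$-uniformly smooth, $1<q\le2$, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto the closed convex set $C$. Let $B:C\to2^X$ be $m$-accretive. Let $A,A_1,A_2:C\to X$ be inverse-strongly accretive with constants $\nu,\nu_1,\nu_2$, and let $\mu_i>0$ satisfy $\kappa_q\mu_i^{q-1}\le q\nu_i$ for $i=1,2$. Let $f:C\to C$ be a contraction with constant $\delta\in(0,1)$, let $W_n$ be given by (6), and assume that*

$$\Omega=\bigcap_{k\ge0}\operatorname{Fix}(S_k)\cap\operatorname{Fix}(G)\cap(A+B)^{-1}0\ne\emptyset.$$

*Let $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in(0,1)$ and $\lambda_n\in(0,\lambda_*)$, where $\lambda_*=(q\nu/\kappa_q)^{1/(q-1)}$, satisfy:*

- *(C1) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;*
- *(C2) $\liminf\beta_n\gamma_n>0$, $\liminf t_n(1-t_n)>0$, and $\limsup\delta_n<1$;*
- *(C3) $0<\liminf\lambda_n\le\limsup\lambda_n<\lambda_*$.*

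*Then, for every $x_0\in C$, the process (2) is well defined and $\{x_n\}$ converges strongly to a point $p\in\Omega$. Moreover, $\langle f(p)-p,J(u-p)\rangle\le0$ for all $u\in\Omega$.*

**Proof.** By Section 2, the mappings $G$, $T_{\lambda_n}$ and $W_n$ are nonexpansive self-mappings of $C$ that fix each point of $\Omega$. As a function of $y_n$, the right-hand side of the first equation in (2) is a contraction of $C$ with constant $\gamma_n(1-t_n)$. So $y_n$ exists and is unique. Write that equation as

$$\begin{gathered}v_n=Gy_n,\qquad w_n=T_{\lambda_n}v_n,\qquad z_n=t_nx_n+(1-t_n)w_n,\\ y_n=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nz_n.\end{gathered}\tag{10}$$

Let $V$ be the mapping of Lemma 2 for the family $G,T_{\lambda_*},S_0,S_1,\dots$, so that $\operatorname{Fix}(V)=\Omega$. Let $p\in\Omega$ be given by Lemma 3. The last assertion of the theorem is (7) for constant sequences. Put

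$$r_n=\|x_n-p\|,\qquad s_n=\|y_n-p\|,\qquad h=f(p)-p.$$

We prove that $r_n\to0$ in three steps.

**Step 1.** We estimate one iteration. Let $j_n=J(y_n-p)/s_n$, with $j_n=0$ if $s_n=0$. Pairing $y_n-p$ with $j_n$ and using (10) gives

$$s_n\le\alpha_n\big(\delta r_n+\langle h,j_n\rangle\big)+\beta_nr_n+\gamma_n\big(t_nr_n+(1-t_n)s_n\big).$$

Set

$$d_n=(1-\delta)r_n-\langle h,j_n\rangle,\qquad\tau_n=\alpha_n+\beta_n+\gamma_nt_n,\qquad\varepsilon_n=(1-\delta_n)\alpha_n/\tau_n.$$

The preceding inequality reads $\tau_n(s_n-r_n)\le-\alpha_nd_n$. Since $r_{n+1}\le\delta_nr_n+(1-\delta_n)s_n$, we obtain

$$r_{n+1}-r_n\le(1-\delta_n)(s_n-r_n)\le-\varepsilon_nd_n.\tag{11}$$

From $\alpha_n+\beta_n\le\tau_n\le1$, (C1) and (C2), we have $0<\varepsilon_n<1$, $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. As $d_n\ge(1-\delta)r_n-\|h\|$, inequality (11) gives $r_{n+1}\le\max\{r_n,\|h\|/(1-\delta)\}$. Hence $\{r_n\}$ and $\{d_n\}$ are bounded.

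**Step 2.** We show that *if $r_n$ and $s_n$ tend to the same number $r$ along an infinite set of indices, then $Vy_n\approx y_n$ along that set.* All limits in this step are taken along that set, and Lemma 1 is used with this $p$ and $r$. The sequences $x_n,y_n$ are extremal, so $v_n,w_n,z_n,W_nz_n$ are inner.

Since $\alpha_n\to0$, the combination $\beta_nx_n+\gamma_nW_nz_n+\alpha_np\approx y_n$ is extremal. Lemma 1(ii) gives $W_nz_n\approx x_n$, and therefore $y_n\approx x_n$. Now $W_nz_n$ is extremal, so $z_n=t_nx_n+(1-t_n)w_n$ is extremal by Lemma 1(i). Applying Lemma 1(ii) again, we find

$$w_n\approx z_n\approx x_n\approx y_n.\tag{12}$$

Next consider the forward–backward step. We have

$$b_n:=\frac{v_n-w_n}{\lambda_n}-Av_n\in Bw_n,\qquad-Ap\in Bp.$$

Put $\theta_n=\lambda_n/\lambda_*$ and $e_n=v_n-\lambda_*(Av_n-Ap)$. The sequence $e_n$ is inner because $I-\lambda_*A$ is nonexpansive. By (5),

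$$\|w_n-p\|\le\Big\|w_n-p+\frac{\lambda_n}2(b_n+Ap)\Big\|=\Big\|\frac12w_n+\frac{1-\theta_n}2v_n+\frac{\theta_n}2e_n-p\Big\|.$$

The left side tends to $r$ by (12), so the convex combination on the right is extremal. Since $\limsup\theta_n<1$, Lemma 1(ii) gives $v_n\approx w_n$. Also $w_n=J^B_{\lambda_*}(w_n+\lambda_*b_n)$ and $\liminf\theta_n>0$, so

$$\|w_n-T_{\lambda_*}v_n\|\le\|w_n+\lambda_*b_n-v_n+\lambda_*Av_n\|=(\theta_n^{-1}-1)\|v_n-w_n\|\to0.$$

Together with (12), these relations give $Gy_n\approx y_n$ and $T_{\lambda_*}y_n\approx y_n$.

It remains to treat the $S_k$. Fix $k$, take $n\ge k$, and suppose that

$$U_{n,k}z_n=(1-\zeta_k)z_n+\zeta_kS_kU_{n,k+1}z_n$$

is extremal, as it is for $k=0$. Lemma 1(ii) gives

$$S_kU_{n,k+1}z_n\approx z_n,\qquad\text{and hence}\qquad U_{n,k}z_n\approx z_n.\tag{13}$$

By the first relation and Lemma 1(i), $U_{n,k+1}z_n$ is extremal. So (13) holds for every $k$, by induction. Using it for $k+1$ and for $k$, we get $S_kz_n\approx S_kU_{n,k+1}z_n\approx z_n$. Thus $S_ky_n\approx y_n$ for every $k$, and Lemma 2 yields $Vy_n\approx y_n$.

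**Step 3.** We show that $r_n\to0$. Fix $\eta>0$ and put $c=(1-\delta)\eta/2$. We claim that

$$r_{n+1}\le\max\{\eta,\ r_n-c\varepsilon_n\}\quad\text{for all large }n.\tag{14}$$

Otherwise, by (11), infinitely many indices satisfy $r_{n+1}>\eta$ and

$$-c\varepsilon_n<r_{n+1}-r_n\le(1-\delta_n)(s_n-r_n)\le-\varepsilon_nd_n.$$

At these indices $d_n<c$. Both ends of the chain tend to $0$, and $\limsup\delta_n<1$. Hence, along a subsequence of these indices, $r_n$, $r_{n+1}$ and $s_n$ have a common limit $r\ge\eta$. Step 2 and (7) give $\limsup\langle h,j_n\rangle\le0$ along this subsequence. Then $\liminf d_n\ge(1-\delta)r\ge2c$, a contradiction. This proves (14).

Since $\sum_n\varepsilon_n=\infty$ and $r_n\ge0$, inequality (14) forces $r_n\le\eta$ at some index in its range of validity. It then keeps $r_n\le\eta$ at all later indices. As $\eta$ was arbitrary, $x_n\to p$. □

**Remark 1.** Theorem 1 contains [2, Theorem 1], where $\nu,\nu_1,\nu_2$ are written $\alpha,\alpha_1,\alpha_2$ and $\operatorname{Fix}(G)$ is written $\mathrm{GSVI}(C,A_1,A_2)$. Conditions (i) and (ii) there imply (C1), conditions (iii) and (iv) imply (C2), and condition (v) implies (C3). We have not used their assumptions that $\{\lambda_n\}$ converges, that $\liminf\delta_n>0$, and that

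$$|\beta_n-\beta_{n-1}|+|\gamma_n-\gamma_{n-1}|+|t_n-t_{n-1}|\to0.$$

Nor have we used the bound $\sup_k\zeta_k<1$ from [2, Lemma 5].

**Remark 2.** The elementary passage from (14) to convergence is known; see Kohlenbach and Powell [17, Lemma 3.4].

A mapping $F:C\to C$ is *$\nu_1$-strictly pseudocontractive of order $q$* if $I-F$ is $\nu_1$-inverse-strongly accretive. As in [2], such a mapping can take the place of system (1).

**Corollary 1.** *Let $F$ be such a mapping, and let $0<l\le1$ with $\kappa_ql^{q-1}\le q\nu_1$. Then Theorem 1 holds with $(1-l)I+lF$ in place of $G$ in (2), and with $\operatorname{Fix}(F)$ in place of $\operatorname{Fix}(G)$ in $\Omega$.*

**Proof.** Choose $A_1=I-F$, $\mu_1=l$ and $A_2=0$. Since $C$ is convex, $G=(1-l)I+lF$, whose fixed points are those of $F$. □

## 4. Subresults

We briefly record the three applications considered in [2]. Let $X=H$ be a real Hilbert space. Then $q=2$, $\kappa_2=1$, $\lambda_*=2\nu$, and $\Pi_C$ is the metric projection $P_C$. Keep the hypotheses of Corollary 1, including (C1)–(C3), and put $Z=(A+B)^{-1}0$. The iterates converge strongly to a point of $\bigcap_k\operatorname{Fix}(S_k)\cap\operatorname{Fix}(F)\cap Z$, provided that this set is nonempty. Standard convex analysis [18] identifies $Z$ in each case below.

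### 4.1. Variational Inequality Problem

Let $A$ be $\nu$-inverse-strongly monotone, and let $B$ be the normal cone operator of $C$. Then $T_\lambda=P_C(I-\lambda A)$, and $Z$ consists of the points $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

### 4.2. Convex Minimization Problem

Let $g:H\to\mathbb R$ be convex with a $(1/\nu)$-Lipschitz gradient. Let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, extended by $+\infty$ outside $C$. Then $A=\nabla g|_C$ is $\nu$-inverse-strongly monotone by the Baillon–Haddad theorem, and $B=\partial\psi$ is $m$-accretive. Here $Z$ is the set of minimizers of $g+\psi$ on $C$.

### 4.3. Split Feasibility Problem

Let $\Gamma\ne0$ be a bounded linear operator from $H$ to a Hilbert space $H_2$. Let $Q\subset H_2$ be closed and convex, with $C\cap\Gamma^{-1}Q\ne\emptyset$. In Section 4.2, take $\psi=0$ on $C$ and $g(x)=\frac12\operatorname{dist}(\Gamma x,Q)^2$. Then $A=\Gamma^*(I-P_Q)\Gamma$, $\nu=\|\Gamma\|^{-2}$, and $Z=C\cap\Gamma^{-1}Q$.

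## 5. Conclusions

We have proved the theorem of Ceng and Yuan in its original class of spaces, under the weaker control conditions (C1)–(C3). The only estimate of the iteration is (11). Along indices where the distance to $p$ fails to fall by a fixed multiple of $\varepsilon_n$, uniform convexity makes the iterates approximate solutions of all three problems. Inequality (7) then shows that this can happen infinitely often only near $p$. The parameters of consecutive steps are never compared, so they need not vary slowly. Since $G$ enters only through its nonexpansiveness, it may be replaced by any nonexpansive self-mapping of $C$ for which $\Omega\ne\emptyset$.
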